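\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cR}{\mathcal R}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title[A short proof of a coderivative formula]{A short proof of the formula for the coderivative with respect to a set of the normal cone mapping}
\author{Claude}
\date{Autonomous unpublished manuscript}
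\maketitle

{\small
\noindent{\bf Abstract.}
We give a short proof of the formula of Thinh, Qin and Yao for the limiting coderivative, with respect to a polyhedron, of the normal cone mapping to another polyhedron. No constraint qualification is imposed. The restricted graph of this mapping is a finite union of products of closed sets, and the Fr\'echet normal cone to any such union is the product of the normal cones to its two slices. The limiting formula then follows by taking the closure of a finite union. We also correct an estimate that was derived from the formula, and we characterize the Aubin property of the mapping with respect to a polyhedron.

\noindent{\bf Keywords.}
Aubin property with respect to a set; Coderivative with respect to a set; Convex polyhedron; Normal cone mapping.

\noindent{\bf 2020 Mathematics Subject Classification.} 49J53, 49J52, 90C31.
\par}

\section{Introduction}

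The purpose of this paper is to compute, by a short argument, the limiting coderivative with respect to $\cC$ of the normal cone mapping $\cN(x):=N(x,\Theta)$, where
\begin{equation}\label{sets}
\begin{aligned}
\Theta&:=\{x\in\R^n\mid \langle a_i,x\rangle\le b_i\ \forall i\in I_1\},\\
\cC&:=\{x\in\R^n\mid \langle a_i,x\rangle\le b_i\ \forall i\in I_2\}.
\end{aligned}
\end{equation}
Here $I_1$ and $I_2$ are disjoint finite sets, the data $a_i\in\R^n$ and $b_i\in\R$ are arbitrary, and $\cN(x):=\emptyset$ for $x\notin\Theta$. The formula in question is the main theorem of Thinh, Qin and Yao \cite{TQY}. It is stated there for normal cones as Theorem~3.2 and, equivalently, for coderivatives as Theorem~4.1. We keep these numbers.

For $\cC=\R^n$, Dontchev and Rockafellar \cite{DR} described the limiting normal cone to $\gph\cN$ by pairs of faces of the critical cone. Their approach rests on the reduction lemma and on a description of all nearby critical cones; proofs of both for polyhedral functions can be found in \cite[Section~3]{HJS}. Formulas in terms of the vectors $a_i$ were obtained by Henrion, Outrata and Surowiec \cite{HOS} and by Henrion, Mordukhovich and Nam \cite{HMN}. Coderivatives relative to a set were later developed to study the Aubin property relative to that set; see \cite{MLYY} for the projectional coderivative and \cite{QTY,TQY2} for the one used here. The authors of \cite{TQY} extended the formulas of \cite{HMN} to this setting. They find the Fr\'echet normal cone through tangent vectors to the graph, polarity relations for critical cones, and an estimate along sequences. They then prove the two inclusions of the limiting formula separately, by extracting subsequences and by constructing approximating sequences.

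Our proof needs no reduction lemma, critical cones, tangent vectors to the graph, or subsequences. It starts from an observation that involves neither convexity nor monotonicity: near each of its points, a finite union of products of closed sets lies in the product of its two slices through that point. Hence Fr\'echet normals can be computed one slice at a time (Proposition~\ref{slices}). In our case both slices are explicit polyhedra (Theorem~\ref{frechet}). The graph of the Fr\'echet normal cone mapping is then itself a finite union of products, and closing each factor gives both inclusions of the limiting formula at once (Theorem~\ref{limiting}). The only facts about polyhedra that we quote are the Farkas lemma and the closedness of finitely generated cones.

Several ingredients have antecedents. Pairing the faces of $\Theta$ with their normal cones is classical; see, e.g., \cite{Rob92}. For $\gph\cN$, the local inclusion just mentioned is a form of Robinson's sticky face lemma \cite{Rob18}, and it appears in terms of active indices in \cite{MS} and \cite[Lemma~2.1]{HJS}. In \cite{HJS} it is a step towards the reduction lemma, whereas we prove it for arbitrary closed products and read off the normal cone directly. Computing limiting normals from finitely many pieces on which the Fr\'echet cone is constant is the idea behind the stratifications of \cite{ACP}, and our pieces are indexed as in \cite{HMN,TQY}. The contents of the paper are the following:
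\begin{itemize}
\item a short proof of the formulas \cite[Theorems~3.1--3.3 and~4.1]{TQY} in full generality;
\item a proof of the domain formula in \cite[Theorem~4.2]{TQY}, with counterexamples to the other two assertions of that theorem and a corrected version of them;
\item an explicit criterion for the Aubin property of $\cN$ with respect to $\cC$.
\end{itemize}

\section{Preliminaries}

All spaces are finite-dimensional, products carry the sum norm, and $\mathbb B$ is the closed unit ball. We write $\cone$ for the set of nonnegative linear combinations. Empty sums are zero, so $\cone\emptyset=\spn\emptyset=\{0\}$.

Let $\bar z\in\Omega\subset\R^s$. The {\it Fr\'echet normal cone} $\hat N(\bar z,\Omega)$ consists of the vectors $z^*$ such that, for every $\varepsilon>0$,
\[
\langle z^*,z-\bar z\rangle\le\varepsilon\|z-\bar z\|\quad\text{for all } z\in\Omega \text{ near } \bar z.
\]
If $\Omega$ is convex, this is the usual normal cone $N(\bar z,\Omega)$, formed by the $z^*$ for which $\bar z$ maximizes $\langle z^*,\cdot\rangle$ over $\Omega$. We put $\cR(\bar z,\Omega):=\{d\mid \exists p>0:\ \bar z+pd\in\Omega\}$.

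\begin{definition}[\cite{TQY2,TQY}]\label{def-normal}
Let $S\subset\R^s$ be closed and convex, and let $\bar z\in\Omega\cap S$.

(i) The {\it Fr\'echet normal cone with respect to} $S$ is
\[
\hat N_S(\bar z,\Omega):=\hat N(\bar z,\Omega\cap S)\cap\cR(\bar z,S).
\]

(ii) The {\it limiting normal cone with respect to} $S$ is the outer limit of $\hat N_S(z,\Omega)$ as $z\to\bar z$ in $\Omega\cap S$. In other words,
\[
N_S(\bar z,\Omega):=\{z^*\mid(\bar z,z^*)\in\cl\Gamma\},
\]
where $\Gamma:=\{(z,z^*)\mid z\in\Omega\cap S,\ z^*\in\hat N_S(z,\Omega)\}$.
\end{definition}

\begin{definition}\label{def-coder}
Let $F:\R^n\rightrightarrows\R^m$ have closed graph, and let $\bar x\in\cC$ and $\bar y\in F(\bar x)$.

(i) \cite{TQY2,TQY} The {\it limiting coderivative with respect to} $\cC$ is
\[
D^*_{\cC}F(\bar x,\bar y)(u):=\{v\mid (v,-u)\in N_{\cC\times\R^m}((\bar x,\bar y),\gph F)\}.
\]

(ii) \cite[Definition~9.36]{RW} $F$ has the {\it Aubin property with respect to} $\cC$ around $(\bar x,\bar y)$ if, for some $\kappa\ge0$ and some neighborhoods $U$ of $\bar x$ and $V$ of $\bar y$,
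\[
F(x')\cap V\subset F(x)+\kappa\|x'-x\|\mathbb B\quad\forall x,x'\in\cC\cap U.
\]
\end{definition}

We use two textbook facts. First, finitely generated convex cones are closed \cite[Theorem~19.1]{Roc}. Second, if $\Omega$ is defined by finitely many inequalities $\langle c_j,z\rangle\le\beta_j$ and $J$ indexes those active at $\bar z\in\Omega$, then
\begin{equation}\label{farkas}
N(\bar z,\Omega)=\cone\{c_j\mid j\in J\},\qquad
\cR(\bar z,\Omega)=\{d\mid\langle c_j,d\rangle\le0\ \forall j\in J\}.
\end{equation}
The first equality is the Farkas lemma \cite[Theorem~6.46]{RW}, and the second is immediate.

The following observation is the basis of our proof.

\begin{proposition}\label{slices}
Let $G\subset\R^n\times\R^m$ be a finite union of products $X_j\times Y_j$ of closed sets. Let $(\bar x,\bar y)\in G$, and consider the slices
\[
X:=\{x\mid(x,\bar y)\in G\},\qquad Y:=\{y\mid(\bar x,y)\in G\}.
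\]
Then all points of $G$ near $(\bar x,\bar y)$ lie in $X\times Y$, and
\begin{equation}\label{product}
\hat N((\bar x,\bar y),G)=\hat N(\bar x,X)\times\hat N(\bar y,Y).
\end{equation}
\end{proposition}

\begin{proof}
The products $X_j\times Y_j$ that contain $(\bar x,\bar y)$ lie in $X\times Y$. The others are closed and finite in number, so they miss a neighborhood of $(\bar x,\bar y)$. This proves the first claim. Adding the inequalities that define $\hat N(\bar x,X)$ and $\hat N(\bar y,Y)$ now gives ``$\supset$'' in \eqref{product}. The inclusion ``$\subset$'' holds because $G$ contains $X\times\{\bar y\}$ and $\{\bar x\}\times Y$.
\end{proof}

\section{Normal Cones with respect to a Set to the Graph of the Normal Cone Mapping}

In this section we apply Proposition~\ref{slices} to $G:=\gph\cN\cap(\cC\times\R^n)$. Put $I:=I_1\cup I_2$, and let $I(x):=\{i\in I\mid\langle a_i,x\rangle=b_i\}$. For $P\subset Q\subset I$, write $Q_1:=Q\cap I_1$ and $Q_2:=Q\cap I_2$, and define, following \cite{HMN,TQY},
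\begin{align*}
C_Q&:=\{x\in\Theta\cap\cC\mid I(x)=Q\},\\
\bar C_Q&:=\{x\in\Theta\cap\cC\mid I(x)\supset Q\},\\
\cT_Q&:=\{w\in\R^n\mid\langle a_i,w\rangle\le0\ \forall i\in Q\},\\
B_{Q,P}&:=\{w\in\cT_Q\mid\langle a_i,w\rangle=0\ \forall i\in P\},\\
A_{Q,P}&:=\cone\{a_i\mid i\in Q\setminus P\}+\spn\{a_i\mid i\in P\}.
\end{align*}
In \cite[Section~3]{TQY}, the sets $\cC$, $I(x)$, $C_Q$ and $\bar C_Q$ are written with zero right-hand sides; we keep the $b_i$ throughout. We also set
\[
K_P:=\cone\{a_i\mid i\in P\},\qquad
K_P^+:=\Big\{\sum_{i\in P}\lambda_ia_i\ \Big|\ \lambda_i>0\ \forall i\in P\Big\}.
\]
By \eqref{farkas}, $\cN(x)=K_{I(x)\cap I_1}$ for $x\in\Theta$. Hence $G$ is a finite union of products of closed sets:
\begin{equation}\label{G}
G=\bigcup_{P\subset I_1}\bar C_P\times K_P.
\end{equation}

Given $(\bar x,\bar x^*)\in G$, we write $\bar I:=I(\bar x)$ and $\bar I_j:=\bar I\cap I_j$. We choose any representation $\bar x^*=\sum_{i\in\bar I_1}\lambda_ia_i$ with all $\lambda_i\ge0$, and put $\tilde I:=\{i\in\bar I_1\mid\lambda_i>0\}$.

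\begin{theorem}\label{frechet}
For every $(\bar x,\bar x^*)\in G$ and every such choice of $\tilde I$,
\begin{equation}\label{eq-frechet}
\hat N_{\cC\times\R^n}((\bar x,\bar x^*),\gph\cN)=(A_{\bar I,\tilde I}\cap\cT_{\bar I_2})\times B_{\bar I_1,\tilde I}.
\end{equation}
\end{theorem}

\begin{proof}
The point $\bar x$ maximizes $\langle\bar x^*,\cdot\rangle$ over $\Theta$. So a point $x\in\Theta$ satisfies $\bar x^*\in\cN(x)$ exactly when
\[
0=\langle\bar x^*,x-\bar x\rangle=\sum_{i\in\tilde I}\lambda_i(\langle a_i,x\rangle-b_i),
\]
that is, when $\tilde I\subset I(x)$. The slices of $G$ through $(\bar x,\bar x^*)$ are therefore
\begin{equation}\label{XY}
X=\bar C_{\tilde I},\qquad Y=K_{\bar I_1}.
\end{equation}
Writing each equation that defines $X$ as two inequalities, we get $N(\bar x,X)=A_{\bar I,\tilde I}$ from \eqref{farkas}. Next, $w\in N(\bar x^*,Y)$ means that $\sum_{i\in\bar I_1}(\mu_i-\lambda_i)\langle a_i,w\rangle\le0$ whenever all $\mu_i\ge0$. Varying one $\mu_i$ at a time shows that this is equivalent to $w\in B_{\bar I_1,\tilde I}$. By \eqref{G} and Proposition~\ref{slices},
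\[
\hat N((\bar x,\bar x^*),G)=A_{\bar I,\tilde I}\times B_{\bar I_1,\tilde I}.
\]
Intersecting with $\cR((\bar x,\bar x^*),\cC\times\R^n)=\cT_{\bar I_2}\times\R^n$ gives \eqref{eq-frechet}.
\end{proof}

We come to the main theorem. Put $\mathcal P:=\{P\subset\bar I_1\mid\bar x^*\in K_P\}$.

\begin{theorem}\label{limiting}
For every $(\bar x,\bar x^*)\in G$,
\begin{equation}\label{eq-limiting}
N_{\cC\times\R^n}((\bar x,\bar x^*),\gph\cN)
=\bigcup_{\substack{Q\subset\bar I,\ C_Q\ne\emptyset\\ P\subset Q_1,\ P\in\mathcal P}}(A_{Q,P}\cap\cT_{Q_2})\times B_{Q_1,P}.
\end{equation}
\end{theorem}

\begin{proof}
Let $(Q,P)$ run over all pairs with $Q\subset I$, $C_Q\ne\emptyset$ and $P\subset Q_1$. The sets $C_Q\times K_P^+$ have union $G$. At each point of $C_Q\times K_P^+$, Theorem~\ref{frechet} applies with $Q$ and $P$ in the roles of $\bar I$ and $\tilde I$, and gives the closed cone $M_{Q,P}:=(A_{Q,P}\cap\cT_{Q_2})\times B_{Q_1,P}$. Thus the set $\Gamma$ of Definition~\ref{def-normal} is
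\[
\Gamma=\bigcup_{(Q,P)}C_Q\times K_P^+\times M_{Q,P}.
\]
Clearly $\cl K_P^+=K_P$. Also $\cl C_Q=\bar C_Q$, since $(1-t)x+tz\in C_Q$ for $x\in\bar C_Q$, $z\in C_Q$ and $0<t\le1$. Closure commutes with finite unions and with products, so
\[
\cl\Gamma=\bigcup_{(Q,P)}\bar C_Q\times K_P\times M_{Q,P}.
\]
Finally, $(\bar x,\bar x^*)\in\bar C_Q\times K_P$ if and only if $Q\subset\bar I$ and $P\in\mathcal P$. This is \eqref{eq-limiting}.
\end{proof}

Under linear independence the range of the union simplifies, for the same reason as in \cite{HMN,TQY}.

\begin{theorem}\label{independent}
If $(\bar x,\bar x^*)\in G$ and the vectors $a_i$, $i\in\bar I$, are linearly independent, then the union in \eqref{eq-limiting} runs over all pairs with $Q\subset\bar I$ and $\tilde I\subset P\subset Q_1$.
\end{theorem}

\begin{proof}
Given $Q\subset\bar I$, choose $d$ with $\langle a_i,d\rangle=0$ for $i\in Q$ and $\langle a_i,d\rangle=-1$ for $i\in\bar I\setminus Q$. Then $\bar x+td\in C_Q$ for small $t>0$, so $C_Q\neq\emptyset$. The coefficients $\lambda_i$ of $\bar x^*$ are unique, so a set $P\subset\bar I_1$ belongs to $\mathcal P$ exactly when it contains $\tilde I$.
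\end{proof}

\begin{remark}
Since $\lambda_i>0$ for $i\in\tilde I$, we have
\begin{equation}\label{perp}
\cT_Q\cap\{\bar x^*\}^\perp=B_{Q,\tilde I}\quad\text{whenever }\tilde I\subset Q\subset I.
\end{equation}
The polar of this cone is $A_{Q,\tilde I}$, by \eqref{farkas} at the origin. The tangent cones at $\bar x$ to $\Theta\cap\cC$, $\Theta$ and $\cC$ are $\cT_{\bar I}$, $\cT_{\bar I_1}$ and $\cT_{\bar I_2}$. Hence the cone \eqref{eq-frechet} also equals
\[
\Big(\big(T(\bar x,\Theta\cap\cC)\cap\{\bar x^*\}^\perp\big)^\circ\cap T(\bar x,\cC)\Big)\times\big(T(\bar x,\Theta)\cap\{\bar x^*\}^\perp\big),
\]
which is the other form given in \cite[Theorem~3.1]{TQY}.
\end{remark}

\section{Formulas for the Coderivative with respect to a Set of the Normal Cone Mapping}

We now express the results of Section~3 in terms of coderivatives.

\begin{theorem}\label{coder}
Let $(\bar x,\bar x^*)\in G$ and $u,v\in\R^n$. Then $v\in D^*_{\cC}\cN(\bar x,\bar x^*)(u)$ if and only if
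\begin{equation}\label{eq-coder}
v\in A_{Q,P}\cap\cT_{Q_2}\quad\text{and}\quad -u\in B_{Q_1,P}
\end{equation}
for some $Q\subset\bar I$ and $P\in\mathcal P$ with $C_Q\ne\emptyset$ and $P\subset Q_1$. If the vectors $a_i$, $i\in\bar I$, are linearly independent, the conditions on $(Q,P)$ reduce to $Q\subset\bar I$ and $\tilde I\subset P\subset Q_1$.
\end{theorem}

\begin{proof}
Insert Theorems~\ref{limiting} and~\ref{independent} into Definition~\ref{def-coder}(i).
\end{proof}

This completes the proof of the formula of \cite{TQY}. The rest of the paper concerns its consequences. To eliminate the pair $(Q,P)$, we put
\[
\Upsilon:=\{i\in I_1\mid\langle a_i,x\rangle=b_i\ \forall x\in\bar C_{\tilde I}\},
\]
so that $\tilde I\subset\Upsilon\subset\bar I_1$. For $u\in\R^n$ and $T\subset\bar I_2$, we put
\begin{gather*}
I^0(u):=\{i\in\bar I_1\mid\langle a_i,u\rangle=0\},\qquad
I^+(u):=\{i\in\bar I_1\mid\langle a_i,u\rangle>0\},\\
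L_T(u):=\cone\{a_i\mid i\in I^+(u)\cup T\}+\spn\{a_i\mid i\in I^0(u)\}.
\end{gather*}

\begin{theorem}\label{explicit}
Let $(\bar x,\bar x^*)\in G$.

{\rm(i)} We have $\dom D^*_{\cC}\cN(\bar x,\bar x^*)=-B_{\Upsilon,\tilde I}$ and, for every $u$ in this set,
\begin{equation}\label{estimate}
D^*_{\cC}\cN(\bar x,\bar x^*)(u)\subset\bigcup_{T\subset\bar I_2}\big(L_T(u)\cap\cT_T\big).
\end{equation}

{\rm(ii)} If the vectors $a_i$, $i\in\bar I$, are linearly independent, then \eqref{estimate} is an equality for every such $u$.
\end{theorem}

\begin{proof}
(i) Let $u,v,Q,P$ be as in \eqref{eq-coder}, and take $x\in C_Q$. Then $\bar x^*\in K_P\subset\cN(x)$, so $x\in\bar C_{\tilde I}$ by \eqref{XY}, and hence $\Upsilon\subset Q_1$. From $-u\in B_{Q_1,P}$, $\bar x^*\in K_P$ and \eqref{perp} we get
\[
-u\in\cT_\Upsilon\cap\{\bar x^*\}^\perp=B_{\Upsilon,\tilde I}.
\]
Moreover, $P\subset I^0(u)$ and $Q_1\subset I^0(u)\cup I^+(u)$. Thus $A_{Q,P}\subset L_{Q_2}(u)$, which proves \eqref{estimate}.

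Conversely, let $-u\in B_{\Upsilon,\tilde I}$. For each $i\in I_1\setminus\Upsilon$, choose a point of $\bar C_{\tilde I}$ at which the $i$th constraint is inactive. Let $x$ be the average of these points and $\bar x$, and put $Q:=I(x)$. Then $x\in C_Q$, $Q\subset\bar I$ and $Q_1=\Upsilon$. Theorem~\ref{coder} with $P=\tilde I$ gives $0\in D^*_{\cC}\cN(\bar x,\bar x^*)(u)$.

(ii) For $u$ in the domain we have $\tilde I\subset I^0(u)$. Given $T\subset\bar I_2$, take $P:=I^0(u)$ and $Q:=I^0(u)\cup I^+(u)\cup T$ in Theorem~\ref{coder}. Then $-u\in B_{Q_1,P}$ and $A_{Q,P}\cap\cT_{Q_2}=L_T(u)\cap\cT_T$.
\end{proof}

The domain formula is that of \cite[Theorem~4.2]{TQY}, and the proof above follows the same outline. However, the inclusion and the equality are stated there with the right-hand side
\[
E(u):=L_{\bar I_2}(u)\cap\bigcup_{T\in\mathcal I_2}\cT_T,\qquad
\mathcal I_2:=\{T\subset\bar I_2\mid C_{I^0(u)\cup I^+(u)\cup T}\ne\emptyset\}.
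\]
Both can fail in that form.

\begin{example}\label{example}
Let $n=2$, $a_1=(1,0)$, $a_2=(0,1)$, $a_3=(1,1)$, all $b_i=0$, and $\bar x=\bar x^*=u=0$.

(a) Take $I_1=\{1,2\}$ and $I_2=\{3\}$. Then $\mathcal I_2=\{\{3\}\}$, so $E(0)=\{v\mid v_1+v_2\le0\}$. Since $(0,-1)\in C_{\{1\}}$, Theorem~\ref{coder} with $Q=P=\{1\}$ gives $a_1\in D^*_{\cC}\cN(0,0)(0)$. But $a_1\notin E(0)$, so the inclusion fails.

(b) Take $I_1=\{1\}$ and $I_2=\{2\}$, so that the active vectors are linearly independent. Then $\emptyset\in\mathcal I_2$, and $E(0)=\R\times\R_+$. Theorem~\ref{explicit}(ii) gives $D^*_{\cC}\cN(0,0)(0)=\R\times\{0\}$, so the equality fails.
\end{example}

\section{An Application to the Aubin Property with respect to a Set}

The slices also determine when $\cN$ has the Aubin property with respect to $\cC$, without any coderivative criterion.

\begin{theorem}\label{aubin}
Let $(\bar x,\bar x^*)\in G$. The mapping $\cN$ has the Aubin property with respect to $\cC$ around $(\bar x,\bar x^*)$ if and only if
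\begin{equation}\label{eq-aubin}
\langle a_i,x\rangle=b_i\quad\text{for all } x\in\cC \text{ and } i\in\bar I_1.
\end{equation}
\end{theorem}

\begin{proof}
If \eqref{eq-aubin} holds, then every $x\in\cC$ near $\bar x$ lies in $\Theta$ and satisfies $I(x)\cap I_1=\bar I_1$. So $\cN$ is constant on $\cC$ near $\bar x$, and the Aubin property follows.

Conversely, let $\kappa,U,V$ be as in Definition~\ref{def-coder}(ii). Since $\bar x^*\in\cl K^+_{\bar I_1}$, we can choose $x^*\in V\cap K^+_{\bar I_1}$. For each $x\in\cC\cap U$ there is $y\in\cN(x)$ with $\|y-x^*\|\le\kappa\|x-\bar x\|$. If $x$ is close to $\bar x$, then $(x,y)\in G$ is close to $(\bar x,x^*)$. The first claim of Proposition~\ref{slices} and \eqref{XY}, both applied at $(\bar x,x^*)$, give $x\in\bar C_{\bar I_1}$. Thus the equations in \eqref{eq-aubin} hold on $\cC$ near $\bar x$, and by convexity on all of $\cC$.
\end{proof}

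\begin{remark}
The condition $E(0)=\{0\}$ of \cite[Theorem~5.2(ii)]{TQY} is not necessary for this property, even under linear independence. Take the sets of Example~\ref{example}(b) with $\bar x=(-1,0)$ and $\bar x^*=0$. Then $\bar I_1=\emptyset$, so \eqref{eq-aubin} holds, while $E(0)=\{0\}\times\R_+$.
\end{remark}

\end{document}
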